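# A Short Proof of Minimum-Rank Output Consensus for Heterogeneous Nonlinear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Nguyen's rank-1 output consensus theorem for heterogeneous nonlinear Multi-Agent Systems (MASs). The agents have global normal forms with Input-to-State Stable (ISS) internal dynamics, and they communicate over a fixed directed graph with a spanning tree. First, one identity places all Laplacian eigenvalues, apart from a single zero, in the open right half plane. Then one determinant gives both consensus and its exact speed, for every positive coupling strength. Non-affine and Multi-Input Multi-Output (MIMO) agents are covered under the corresponding assumptions. Next, we prove mean-square output consensus under irreducible Markov switching among finitely many graphs whose union has a spanning tree, with no balance assumption. Lastly, examples show that two other claims in Nguyen's paper, on general Riccati gains and on the speed under switching, fail as stated.

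## I. Introduction

Output consensus asks a network of agents to agree on their outputs while each agent listens only to its neighbors. For nonlinear agents of different orders, Nguyen [1] proposed a two-stage design. Local controllers give all outputs the same linear dynamics, with one pole at the origin and the others stable. The agents are then coupled through a left eigenvector associated with that pole. The main result, [1, Theorem 2], states that this *rank-1* coupling achieves consensus for *every positive coupling strength*, and it gives the consensus speed.

The proof in [1] solves a Riccati equation and appeals to a general claim on Riccati gains. That claim rests on the modal consensus criterion [2] and on the Laplacian spectrum theorem [3]. The closed-loop spectrum is obtained by referring to a proof in another paper. The general claim is false (Section VI-A), so a different argument is needed.

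The closest earlier work, and the simplest proof of the consensus assertion known to us, is due to Cheng, Hou and Tan [4]. They used the same gains for chains of integrators and observed that one linear combination of each agent's states follows a first-order consensus law. Their proof has three stages: a quoted first-order consensus theorem, a monotonicity argument that produces a limit, and a lemma on differential equations with convergent forcing. It also covers deterministic switching, but it does not give the speed. Closed loops that factor into lower-order operators are likewise the basis of the serial consensus design of Hansson and Tegling [5].

On a fixed graph, the underlying graph-theoretic fact is the Laplacian spectrum theorem. Its usual proofs locate the eigenvalues by Gershgorin discs and then treat the multiplicity of zero separately, through strongly connected components and an exclusion of Jordan blocks or the Perron–Frobenius theorem; see, e.g., [6].

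The present proof simplifies both parts. First, the location of the Laplacian eigenvalues and the simplicity of zero are read from *one identity*. It adapts the seminorm approach to the nontrivial eigenvalues of stochastic matrices [7], [8]. Second, we use the observation of [4] only to *factor the characteristic polynomial* of the whole network. Consensus and its speed then follow together, with no Riccati equation, modal criterion, first-order consensus theorem or forced differential equation. The contribution is this short and complete derivation; the design and the Laplacian spectrum theorem are known.

The main proof consists of Lemma 1, Proposition 1 and the substitution in Theorem 1. The material after Theorem 1 concerns the other statements of [1].

## II. Preliminaries

### A. Notations and Symbols

We write $\mathbf 1$ for the all-ones vector, $I$ for the identity matrix and $D=d/dt$. A polynomial is *Hurwitz* if all its roots have negative real parts; the constant $1$ is included. The symbol $\lambda_{\min}(M)$ denotes an eigenvalue of $M$ with smallest nonzero real part.

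### B. Graph Theory

The directed graph $\mathcal G$ has $N\ge2$ vertices and weights $a_{ij}\ge0$. It has an edge $j\to i$, meaning that agent $i$ listens to agent $j$, exactly when $a_{ij}>0$. Its Laplacian is defined by
$$(\mathcal Lw)_i=\sum_k a_{ik}(w_i-w_k).$$
The graph has a *spanning tree* if some vertex, the root, has a directed path to every other vertex.

**Lemma 1.** *If $\mathcal G$ has a spanning tree, then the eigenvalues of $\mathcal L$, listed with algebraic multiplicity, are $0,\gamma_2,\dots,\gamma_N$ with all $\operatorname{Re}\gamma_k>0$.*

*Proof.* Since $\mathcal L\mathbf 1=0$, the list consists of $0$ and the eigenvalues of the map induced by $\mathcal L$ on $\mathbb C^N/\mathbb C\mathbf 1$. Let $\gamma$ be one of the latter. Then some nonconstant $w\in\mathbb C^N$ satisfies
$$\mathcal Lw-\gamma w\in\mathbb C\mathbf 1. \tag{1}$$

This relation is preserved by $w\mapsto aw+b\mathbf 1$ for complex $a\neq0$ and $b$. Take two entries of $w$ at maximal distance and move them to $0$ and $1$, sending to $1$ one that differs from the root's entry. Now $|w_k|\le1$ and $|1-w_k|\le1$ for all $k$.

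Choose $j$ with $w_j=0$. A path from the root to a vertex with entry $1$ contains an edge $l\to i$ with $w_l\ne1=w_i$. Subtracting row $j$ of (1) from row $i$ gives
$$\gamma=\sum_k a_{ik}(1-w_k)+\sum_k a_{jk}w_k. \tag{2}$$
Every term has nonnegative real part. The term $a_{il}(1-w_l)$ has positive real part, because $|w_l|\le1$ and $w_l\ne1$. ∎

### C. Consensus of Linear MASs

We recall a textbook fact. Let $M(s)=s^rI+M_{r-1}s^{r-1}+\dots+M_0$, and let $C$ be the state matrix of $M(D)y=0$ in the coordinates $(y,\dot y,\dots,y^{(r-1)})$. Then
$$\det(sI-C)=\det M(s).$$
Indeed, add $s^{k-1}$ times block column $k$ of $sI-C$ to the first block column, for $k=2,\dots,r$. Only $M(s)$ remains in that column, its complementary minor is $\pm1$, and both sides are monic.

**Proposition 1.** *Let $\mathcal G$ have a spanning tree, let $c>0$, and let $p$ be a real monic Hurwitz polynomial of degree $r-1\geq0$. The system*
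$$(DI+c\mathcal L)\,p(D)\,y=0 \tag{3}$$
*has characteristic polynomial*
$$s\,p(s)^N\prod_{k=2}^N(s+c\gamma_k). \tag{4}$$
*For every solution there is $y_*\in\mathbb R$ such that $(y,\dot y,\dots,y^{(r-1)})\to(y_*\mathbf 1,0,\dots,0)$.*

*Proof.* The characteristic polynomial is $\det[p(s)(sI+c\mathcal L)]$, which equals (4). By Lemma 1, zero is a simple root and all other roots have negative real parts. Hence every trajectory converges to an equilibrium, and the equilibria form a line. Since $y\equiv\mathbf 1$ solves (3), that line is spanned by $(\mathbf 1,0,\dots,0)$. ∎

## III. Output Consensus of SISO Nonlinear MASs on a Fixed Directed Graph

We describe the design of [1] for single-input single-output (SISO) agents and check that its closed loop is (3).

### A. Affine Agents

Consider the agents
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\qquad i=1,\dots,N, \tag{5}$$
with $x_i\in\mathbb R^{n_i}$, scalar $u_i$ and $y_i$, and relative degrees $r_i\ge1$. As in [1], a diffeomorphism $x_i\mapsto(\xi_i,\eta_i)$, with $\xi_i=(y_i,\dots,y_i^{(r_i-1)})^T$, puts agent $i$ in the normal form
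$$y_i^{(r_i)}=\alpha_i(\xi_i,\eta_i)+\beta_i(\xi_i,\eta_i)u_i,\qquad \dot\eta_i=\vartheta_i(\xi_i,\eta_i). \tag{6}$$
We make explicit the convention, implicit in [1], that this form is *global*: the diffeomorphism is onto $\mathbb R^{n_i}$, the coefficients are locally Lipschitz, and $\beta_i$ never vanishes. The two assumptions of [1] are as follows.

- **A1:** The graph $\mathcal G$ is fixed and has a spanning tree.
- **A2:** Each internal dynamics is ISS. That is, for some $\sigma_{i,1}\in\mathcal{KL}$ and $\sigma_{i,2}\in\mathcal K_\infty$,
$$\|\eta_i(t)\|\le\sigma_{i,1}(\|\eta_i(0)\|,t)+\sigma_{i,2}\Big(\sup_{0\le\tau\le t}\|\xi_i(\tau)\|\Big).$$

Let $r=\max_i r_i$ and choose a real Hurwitz polynomial
$$p(s)=s^{r-1}+b_rs^{r-2}+\dots+b_2.$$
The local controller [1, Eq. (10)], written in scalar form, is
$$u_i=\frac{\hat u_i-\alpha_i}{\beta_i},\qquad D^{r-r_i}\hat u_i=v_i-\sum_{k=2}^r b_k\hat\xi_{i,k}. \tag{7}$$
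Here $v_i$ is a new input, and $\hat\xi_i\in\mathbb R^r$ consists of $\xi_i$ followed by the controller states $\hat u_i,\dots,\hat u_i^{(r-r_i-1)}$. If $r_i=r$, there are no controller states and (7) is static.

Since $y_i^{(r_i)}=\hat u_i$, we have
$$\hat\xi_i=(y_i,\dot y_i,\dots,y_i^{(r-1)})^T,\qquad D\,p(D)\,y_i=v_i. \tag{8}$$
Equivalently, $\dot{\hat\xi}_i=A\hat\xi_i+Bv_i$, where $A$ is the companion matrix of $sp(s)$, with last row $(0,-b_2,\dots,-b_r)$, and $B=(0,\dots,0,1)^T$.

Let $\nu^T$ be a real left eigenvector of $A$ for the eigenvalue zero, oriented so that $\kappa=B^T\nu>0$. The equation $\nu^TA=0$ reads $\nu_{k-1}=b_k\nu_r$ for $k=2,\dots,r$. Hence
$$\nu^T=\kappa\,(b_2,\dots,b_r,1),\qquad \nu^T\hat\xi_i=\kappa\,p(D)y_i. \tag{9}$$

**Theorem 1** ([1, Theorem 2]). *Let the agents (5) have global normal forms, and assume A1 and A2. For any $\mu,q_1,\hat r>0$, apply (7) with the rank-1 cooperative inputs*
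$$v_i=-\mu\sqrt{q_1\hat r}\;\nu^T\sum_j a_{ij}(\hat\xi_i-\hat\xi_j). \tag{10}$$
*Then every solution exists for all $t\ge0$ and is bounded, and all outputs converge to a common constant. The consensus speed, defined as the smallest nonzero $|\operatorname{Re}\lambda|$ over the eigenvalues $\lambda$ of the linear closed loop (8), (10), equals*
$$\min\Big\{\mu\sqrt{q_1\hat r}\,B^T\nu\,\operatorname{Re}\lambda_{\min}(\mathcal L),\ \operatorname{Re}\lambda_{\min}(-A)\Big\}, \tag{11}$$
*where the second entry is omitted if $r=1$.*

*Proof.* Put $c=\mu\sqrt{q_1\hat r}\,\kappa>0$. By (9), the input (10) is $v=-c\mathcal L\,p(D)y$, so (8) becomes (3). By Proposition 1, the $\hat\xi_i$ are bounded on the interval of existence. By A2, so are the $\eta_i$, and the solution therefore exists for all $t\ge0$. Proposition 1 now gives the common limit. The roots of $p$ are the nonzero eigenvalues of $A$, so (4) gives (11). ∎

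**Remark 1.** The orientation $B^T\nu>0$ is implicit in [1]. It is necessary, since (4) has unstable roots when $c<0$. The poles of $A$ need not be real. When they are, (11) is literally the formula in [1].

**Remark 2.** In [1], the pair $(Q_1^{1/2},A)$ with $Q_1=q_1\nu\nu^T$ is also assumed observable. We do not use this assumption, which cannot hold for $r\ge2$ because $Q_1^{1/2}A=0$. The gain still has its Riccati interpretation. By substitution, $P_1=\kappa^{-1}\sqrt{q_1/\hat r}\,\nu\nu^T$ solves
$$P_1A+A^TP_1+Q_1-\hat rP_1BB^TP_1=0, \tag{12}$$
and $\hat rB^TP_1=\sqrt{q_1\hat r}\,\nu^T$.

### B. General Agents

Now let $\dot x_i=f_i(x_i,u_i)$, $y_i=h_i(x_i)$ have relative degree $r_i$. Following [1], add an integrator $\dot u_i=w_i$. The augmented agent has state $(x_i,u_i)$, is affine in $w_i$, and has relative degree $r_i+1$.

**Theorem 2** ([1, Theorem 3]). *Assume A1, and let the augmented agents have global normal forms satisfying A2. Generate $w_i$ by (7) and (10), with $r_i+1$ and $r+1$ in place of $r_i$ and $r$. Then all conclusions of Theorem 1 hold, with $A$, $B$ and $\nu$ of size $r+1$.*

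*Proof.* Apply Theorem 1 to the augmented agents. ∎

## IV. Output Consensus of MIMO Nonlinear MASs on a Fixed Directed Graph

Let every agent have $m$ outputs and a global normal form
$$\big(y_{i,l}^{(r_{i,l})}\big)_{l=1}^m=\alpha_i+\Pi_iu_i,\qquad \dot\eta_i=\vartheta_i+\chi_iu_i.$$
Here $\xi_i$ collects the derivatives $y_{i,l}^{(k)}$ with $0\le k<r_{i,l}$. The coefficients are locally Lipschitz in $(\xi_i,\eta_i)$, and $\Pi_i$ has full row rank everywhere. The decoupling feedback of [1],
$$u_i=\Pi_i^T(\Pi_i\Pi_i^T)^{-1}(\check u_i-\alpha_i), \tag{13}$$
gives $y_{i,l}^{(r_{i,l})}=\check u_{i,l}$. The ISS assumption in [1] does not name its inputs in this case, and we read it as follows.

- **A3:** Under (13), the dynamics of $\eta_i$ is ISS with respect to $(\xi_i,\check u_i)$.

**Corollary 1.** *For these agents, assume A1 and A3, and apply (7) and (10) to each decoupled channel. Then all solutions exist for $t\ge0$ and are bounded, and the output vectors converge to a common vector. Each channel has the speed (11) for its own design parameters.*

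*Proof.* Each channel obeys an equation (3), so Proposition 1 applies to it. Both $\xi_i$ and $\check u_i$ are linear functions of the bounded channel states. Thus A3 bounds $\eta_i$, and we conclude as in Theorem 1. ∎

The same holds for non-affine MIMO agents whose augmented models meet these hypotheses.

## V. Output Consensus under Switching Topology

Let the graph at time $t$ be $\mathcal G_{\sigma(t)}$, where $\sigma$ is an irreducible continuous-time Markov chain on $\{1,\dots,\ell\}$.

- **A4:** The union of $\mathcal G_1,\dots,\mathcal G_\ell$ has a spanning tree.

In [1, Theorem 4], the union is also assumed balanced. For single integrators with doubly stochastic updates, see [9]. No characteristic polynomial is available here, so we combine the reduction of [4] with Markov's classical contraction estimate for stochastic matrices [10].

**Theorem 3.** *Let the agents (5) have global normal forms, and assume A2 and A4. Apply (7) and (10) with the weights of $\mathcal G_{\sigma(t)}$ and any $\mu,q_1,\hat r>0$. For every initial state and every initial distribution of $\sigma$, the solution almost surely exists for all $t\ge0$ and is bounded. Moreover,*
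$$\mathbb E\|\hat\xi_i(t)-\hat\xi_j(t)\|^2\to0$$
*exponentially for all $i,j$. In particular, the outputs reach mean-square consensus.*

*Proof.* With $c$ as before, (8)–(10) show that $z=p(D)y$ satisfies $\dot z=-c\mathcal L_{\sigma(t)}z$. Choose $d$ so that every $dI-\mathcal L_k$ is entrywise nonnegative. For $\tau>0$, the matrix
$$e^{-c\tau\mathcal L_k}=e^{-c\tau d}\,e^{c\tau(dI-\mathcal L_k)}$$
is nonnegative with unit row sums. Its diagonal is positive, and so is its $(i,j)$ entry for each edge $j\to i$ of $\mathcal G_k$. Hence $z$ is bounded, and $\Delta(z)=\max_iz_i-\min_iz_i$ is nonincreasing.

Let $W$ be the random transition matrix of $z$ over $[0,1]$. Let $o$ be a root of the union graph, and set $\theta=\min_iW_{io}$. Each $(Wz)_i-\theta z_o$ is a nonnegative combination of entries of $z$ with total weight $1-\theta$. Therefore
$$\Delta(Wz)\le(1-\theta)\Delta(z).$$

From any initial mode, with positive probability, the chain completes $N-1$ successive rounds in $[0,1]$, each spending positive time in every mode. On this event $\theta>0$. Indeed, a path from $o$ to $i$ can be followed through the factors of $W$ by taking one edge per round and diagonal entries otherwise. Thus some $\rho\in(0,1)$ satisfies $\mathbb E[(1-\theta)^2\mid\sigma(0)=k]\le\rho$ for every $k$. The Markov property and monotonicity give
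$$\mathbb E\,\Delta(z(t))^2\le\rho^{\lfloor t\rfloor}\Delta(z(0))^2. \tag{14}$$

If $r=1$, then $\hat\xi_i=z_i$, and (14) is the required estimate. Otherwise, $\psi_i=(y_i,\dots,y_i^{(r-2)})^T$ satisfies
$$\dot\psi_i=F\psi_i+(0,\dots,0,1)^Tz_i,$$
where $F$ is the companion matrix of $p$. Choose $K,a>0$ with $\|e^{Ft}\|\le Ke^{-at}$. By variation of constants, $\psi_i$ is bounded and
$$\|\psi_i(t)-\psi_j(t)\|\le Ke^{-at}\|\psi_i(0)-\psi_j(0)\|+K\int_0^te^{-a(t-\tau)}\Delta(z(\tau))\,d\tau.$$
Minkowski's inequality and (14) give exponential decay in mean square. Each $\hat\xi_i$ is the same linear function of $(\psi_i,z_i)$, so boundedness and decay pass to the $\hat\xi_i$ and their differences. In both cases, A2 bounds $\eta_i$ and excludes finite escape. ∎

**Remark 3.** Definition 6 of [1] writes mean-square consensus in terms of $x_i-x_j$, whereas the proof there concerns $\hat\xi_i$. We have used the latter reading. The former is undefined when the dimensions differ, and it can fail when they agree. For example, two agents with $\dot y_i=u_i$ and $\dot\eta_i=-i\eta_i+y_i$, $i=1,2$, have the closed-loop equilibrium $y_1=y_2=1$, $\eta_1=1$, $\eta_2=1/2$.

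## VI. Examples

These examples explain why two further claims of [1] are not proved above.

### A. Fixed Directed Topology

Proposition 1 and Theorem 1 of [1] assert consensus for every $\mu>0$ with the gain $\mu\hat rB^TP_1$. There $P_1\succ0$ solves (12), for any $Q_1\succeq0$ with $(Q_1^{1/2},A)$ observable. Take double integrators with $p(s)=s+1$, $\hat r=1$ and
$$A=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad Q_1=\begin{bmatrix}16&0\\0&0\end{bmatrix},\qquad P_1=\begin{bmatrix}12&4\\4&2\end{bmatrix}.$$
All those hypotheses hold, and the closed loop is
$$\ddot y+\dot y+\mu\mathcal L(2\dot y+4y)=0.$$

Let ten agents form a ring in which agent $k$ listens to agent $k+1$ modulo $10$, with unit weight. With $\mathrm i=\sqrt{-1}$, the vector $(e^{\mathrm ik\pi/5})_k$ has Laplacian eigenvalue
$$\gamma=1-e^{\mathrm i\pi/5}=\big(1-\cos\tfrac\pi5\big)\big(1-\mathrm i\cot\tfrac\pi{10}\big).$$
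Since $\cot(\pi/10)>3>2\sqrt2$, there is $\omega>0$ with $\omega+2/\omega=\cot(\pi/10)$. Set
$$\mu=\frac{\omega^2}{(8+2\omega^2)(1-\cos(\pi/5))}>0.$$
Then $\mu\gamma(4+2\mathrm i\omega)=\omega^2-\mathrm i\omega$. Hence $y_k(t)=\cos(\omega t+k\pi/5)$ is a solution, and it does not reach consensus. Related instabilities of high-order consensus are studied in [11].

On the same ring, the rank-1 design with $\nu^T=(1,1)$ and $q_1=\hat r=1$ succeeds for every $\mu>0$. Its speed is $\min\{\mu(1-\cos(\pi/5)),1\}$.

### B. Switching Directed Topology

Theorem 4 of [1] also asserts the mean-square decay rate $\pi^*c\,\lambda_{\min}(\mathcal L_\cup+\mathcal L_\cup^T)$, where $\pi^*$ is the smallest stationary probability and $\mathcal L_\cup=\sum_k\mathcal L_k$.

Take two agents. Let $\mathcal G_1$ have no edges, and let $\mathcal G_2$ have both edges with unit weight. Let the chain jump at rate $1$ in each direction and start from its stationary distribution. The asserted rate is then $2c$.

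Start with $y_1=1$, $y_2=0$ and all other entries of $\hat\xi_1,\hat\xi_2$ zero. With probability $e^{-t}/2$, the graph is empty throughout $[0,t]$ and the outputs do not move. Thus
$$\mathbb E|y_1(t)-y_2(t)|^2\ge e^{-t}/2,$$
which contradicts the asserted rate whenever $c>1/2$.

## VII. Conclusions and Discussions

For agents with global normal forms and ISS internal dynamics on a fixed graph with a spanning tree, the rank-1 theorem of [1] follows in full from the identity (2) and the factorization (4). The factorization also explains why any positive coupling strength works: the coupling only rescales the Laplacian modes and leaves the stable local poles in place.

Under irreducible Markov switching, a spanning tree in the union graph still gives mean-square output consensus. The speed then depends on the jump rates of the chain, and we have not determined its exact value.
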